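\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}[2]{\mathcal{D}_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\dTV}{d_{\mathrm{TV}}}

\title{A Short Proof of Optimal Mixing for the Hardcore and Ising Models via Degree-Weighted Entropic Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anari, Jain, Koehler, Pham, and Vuong proved that $O_\delta(n\log n)$ single-site updates suffice to sample from the hardcore and Ising models on an $n$-vertex graph of any maximum degree, given a relative gap $\delta$ to the tree-uniqueness threshold. We give a short, self-contained proof. It establishes approximate tensorization of entropy with constant $e^{O(1/\delta)}$, so it covers both their balanced Glauber dynamics and the standard Glauber dynamics.

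There are two steps. A second-order Taylor expansion gives entropic independence with a weight at each vertex that depends on its number of unpinned neighbors. Averaging over a random set of unpinned vertices then gives a differential inequality whose integral is the tensorization bound. The proof needs neither the field dynamics nor a log-Sobolev inequality at small fugacity, and the influence bounds that it uses are proved in full.
\end{abstract}

\section{Introduction}

The hardcore and Ising models are the standard test cases for the link between phase transitions and efficient sampling. Let $G=(V,E)$ have $n$ vertices and maximum degree at most $\Delta$, where $\Delta\ge3$, and identify subsets of $V$ with points of $\{0,1\}^V$. The \emph{hardcore model} with fugacity $\lambda>0$ gives each independent set $\sigma$ probability $\mu(\sigma)\propto\lambda^{|\sigma|}$. The \emph{Ising model} with edge activity $\beta>0$ and external field $\lambda>0$ is
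\[
\mu(\sigma)\propto\lambda^{|\sigma|}\prod_{uv\in E}\beta^{\mathbf 1[\sigma_u=\sigma_v]},\qquad \sigma\in\{0,1\}^V .
\]
To \emph{update} a vertex is to resample its spin from $\mu$ given all the other spins. In each round, the \emph{Glauber dynamics} updates one uniformly random vertex.

On graphs of bounded degree, hardcore sampling is tractable below the uniqueness threshold of the $\Delta$-regular tree \cite{Weitz} and becomes hard just above it \cite{Sly}. Spectral independence led to polynomial mixing of the Glauber dynamics below the threshold \cite{ALO,CLV20}, then to $O(n\log n)$ mixing for bounded $\Delta$ \cite{CLV21}, and then to the optimal spectral gap for all $\Delta$ \cite{CFYZ21}. Anari, Jain, Koehler, Pham, and Vuong \cite{EI2} obtained an $O(n\log n)$ bound free of $\Delta$, using a balanced variant of the dynamics in the hardcore case. Chen and Eldan \cite{CE} and Chen, Feng, Yin, and Zhang \cite{CFYZ22} later proved the same bound for the standard dynamics.

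These three proofs of the degree-free bound reduce to a model of much smaller fugacity, where a separate theorem supplies a modified log-Sobolev inequality. Here we give a direct argument. The only facts it takes from elsewhere are the textbook properties of entropy listed in Section~\ref{sec:entropy}.

\subsection{Our results}

Fix $\delta\in(0,1)$. The hardcore model and the Ising model are called \emph{$\delta$-unique} when, respectively,
\[
\lambda\le(1-\delta)\lambda_\Delta,\quad \lambda_\Delta:=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^\Delta},
\qquad\text{and}\qquad
\frac{\Delta-2+\delta}{\Delta-\delta}\le\beta\le\frac{\Delta-\delta}{\Delta-2+\delta}.
\]
Constants hidden in $O(\cdot)$ are absolute, and we do not optimize them.

\paragraph{Optimal mixing.}
For $K>1$, the \emph{$K$-balanced Glauber dynamics} of \cite{EI2} keeps a counter at each vertex, initially zero. Updating $v$ resets its counter and adds one to the counter of each neighbor. A round starts with an update at a uniformly random vertex. Then, while some counter exceeds $K\Delta$, the first such vertex in a fixed order receives a \emph{forced} update. In \cite{EI2} the process is preceded by one scan that updates every vertex. Our bounds hold with or without this scan.

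\begin{theorem}\label{thm:hardcore}
There is $C=e^{O(1/\delta)}$ with the following property. Let $\mu$ be a $\delta$-unique hardcore model. Let $\nu_T$ be the law after $T$ rounds of the standard or the $K$-balanced Glauber dynamics, started from any law $\nu$ on independent sets. Then
\[
\KL{\nu_T}{\mu}\le e^{-T/(Cn)}\,\KL{\nu}{\mu},
\]
and $\dTV(\nu_T,\mu)\le\epsilon$ for all $\epsilon\in(0,1)$ and $T\ge Cn\log(2n/\epsilon)$. The balanced dynamics makes at most $T/(K-1)$ forced updates in $T$ rounds.
\end{theorem}

\begin{theorem}\label{thm:ising}
The same conclusions hold for a $\delta$-unique Ising model, with any external field and any initial law.
\end{theorem}

\paragraph{Tensorization of entropy.}
Both theorems follow from one inequality, in which $\Ent_v$ denotes entropy under the law of the spin at $v$ given the other spins.

\begin{theorem}\label{thm:AT}
If $\mu$ is a $\delta$-unique hardcore or Ising model, then every $f\ge0$ satisfies
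\[
\Ent_\mu[f]\le e^{O(1/\delta)}\sum_{v\in V}\E_\mu\big[\Ent_v[f]\big].
\]
\end{theorem}

\begin{remark}
Theorems~\ref{thm:hardcore} and~\ref{thm:ising} contain the two main theorems of \cite{EI2}, including the entropy decay proved in Section~5.2 there. For the hardcore model, that paper proves tensorization only for a restricted class of functions $f$, and the forced updates serve to keep the density in this class. We do not revisit its fast implementation of updates or its extension to a wider range of antiferromagnetic Ising parameters.
\end{remark}

\subsection{Techniques}

Fix $f$, and let $H(U)$ be the average entropy of $f$ that remains after the spins outside $U$ are pinned. Let $h(\theta)$ be the mean of $H(U)$ when $U$ contains each vertex independently with probability $\theta$. Theorem~\ref{thm:AT} says that $h(1)\le e^{O(1/\delta)}h'(0)$. Ordinary entropic independence with constant $\eta>1$ gives $\theta h'\le\eta h$, and hence $h(\theta)\ge\theta^\eta h(1)$, which says nothing about $h'(0)$. We prove instead that
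\[
\theta h'(\theta)\le\big(1+O(\theta/\delta)\big)\,h(\theta),
\]
which can be integrated all the way to $\theta=0$.

\paragraph{Degree-weighted entropic independence.}
We show that a vertex with $k$ unpinned neighbors can be given its own constant $1+O(k/(\delta\Delta))$ in place of $\eta$. By duality this is a bound on the expectation of a product of one-site functions. Factors that strongly favor spin $1$ are removed using a bound on conditional marginals. The other factors form an external field that stays within uniqueness, and a Taylor expansion controls them.

\paragraph{An inequality on one edge.}
A vertex has at most $\theta\Delta$ neighbors in $U$ on average, which suggests the factor $1+O(\theta/\delta)$. However, its degree in $U$ may be correlated with its contribution to $H(U)$. Since our constants are \emph{linear} in the degree, this correlation splits into a sum over edges. Each term is controlled by tensorization for just two spins.

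\subsection{Further related work}

The proofs in \cite{EI2,CE,CFYZ22} convert spectral independence into entropy estimates for the field dynamics of \cite{CFYZ21}, viewed either as a limit of block dynamics on a blown-up model or as a localization process. They then compare with the Glauber dynamics and invoke the curvature bound of Erbar, Henderson, Menz, and Tetali \cite{EHMT} at small fugacity. Sections~\ref{sec:EI} and~\ref{sec:tensor}, together with Lemma~\ref{lem:edge}, replace all of these steps.

The closest argument is that of Boban et al.\ \cite{Boban}, developed for colorings and Potts models of large degree. Degree-dependent weights appear there, as does the plan of deriving tensorization from entropic independence that improves at low degrees. For the vertices of degree at most $k$ they obtain a constant $1+O(\sqrt{k/D})$, where $D$ is the degree scale. They exploit it with an adaptive revealing process whose degree threshold falls over time. Our linear weights and the edge inequality make independent pinning sufficient, and they treat all $\Delta\ge3$ alike.

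Guo and Pan \cite{GP} prove degree-free block factorization given a constant lower bound on positive marginals, which the hardcore model lacks when $\lambda=O(1/\Delta)$. The computation $\theta h'\le\eta h$ above is in their Lemma~2.2, and is a form of the local-to-global argument of \cite{CLV21,EI1}. Random pinning is also used to prove tensorization in \cite{Univ,RR}. For the Ising model, other proofs of optimal mixing or tensorization are in \cite{CFYZIsing,CE,CCP}.

Several of our tools are standard. Entropic independence and its derivation from influence bounds under external fields come from \cite{EI1,EI2}, and the duality with product inequalities is studied in \cite{CC}. Our condition (M) is a degree-sensitive form of the marginal stability of \cite{CE,CFYZ22}; a related marginal sensitivity condition appears in \cite{Boban}. The influence bounds are essentially those of \cite{CLV20}. We reprove them from Weitz's recursion \cite{Weitz}, using the potential of Li, Lu, and Yin \cite{LLY} for the hardcore model.

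\subsection{Organization}

After the preliminaries in Section~\ref{sec:prelim}, Sections~\ref{sec:EI} and~\ref{sec:tensor} carry out the two steps for general distributions on the cube. Sections~\ref{sec:hardcore} and~\ref{sec:ising} check their hypotheses for the two models.

\section{Preliminaries}\label{sec:prelim}

We write $X$ for a random configuration. We abbreviate $U\cup\{v\}$ to $U+v$ and $U\setminus\{v\}$ to $U-v$.

\subsection{Pinnings, external fields, and influences}

A \emph{pinning of $\mu$ with free set $U$} is the law of $X_U$ given a value of $X_{V\setminus U}$ of positive probability. With $N(v)$ the set of neighbors of $v$, put
\[
\kappa_v(U):=|N(v)\cap U|/\Delta\in[0,1].
\]
For a law $\pi$ on $\{0,1\}^U$ and $z\in(0,\infty)^U$, define $(z*\pi)(\sigma)\propto\pi(\sigma)\prod_{v\in\sigma}z_v$.

Suppose $X_v$ is not constant, and let $R=\PP[X_v=1]/\PP[X_v=0]$ be its \emph{odds} under $z*\pi$. Differentiation gives $\partial\log R/\partial\log z_u=\E[X_u\mid X_v=1]-\E[X_u\mid X_v=0]$. Thus the \emph{total influence} of $v$ is
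\begin{equation}\label{eq:J}
J:=\sum_{u}\left|\frac{\partial\log R}{\partial\log z_u}\right|=1+\sum_{u\ne v}\frac{|\Cov(X_u,X_v)|}{\Var(X_v)}.
\end{equation}

\subsection{Entropy}\label{sec:entropy}

Let $\Ent[f]=\E[f\log f]-\E[f]\log\E[f]$, so that $\KL{\nu}{\mu}=\Ent_\mu[d\nu/d\mu]$. A law satisfies \emph{approximate tensorization with constant $C$} \cite{CMT}, written $\mathrm{AT}(C)$, if $\Ent[f]\le C\sum_v\E[\Ent_v[f]]$ for all $f\ge0$. By continuity it is enough to prove such inequalities for $f>0$.

We use four textbook facts. Relative entropy is convex. Pinsker's inequality states that $2\dTV(\nu,\mu)^2\le\KL{\nu}{\mu}$. Product measures satisfy $\mathrm{AT}(1)$. Finally, Jensen's inequality gives
\begin{equation}\label{eq:gibbs}
\E[f\log g]\le\Ent[f]+\log\E[g]\qquad\text{for } g>0 \text{ and } \E[f]=1 .
\end{equation}

For $x,c>0$ let $\Psi(x,c)=x\log(x/c)-x+c$. Applying $\log y\le y-1$ at $y=\sqrt{c/x}$ and at $y=x/c$ gives
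\begin{equation}\label{eq:psi}
(\sqrt x-\sqrt c)^2\le\Psi(x,c)\le(x-c)^2/c .
\end{equation}
Expanding the definition gives
\begin{equation}\label{eq:center}
\E[\Psi(f,c)]=\Ent[f]+\Psi(\E[f],c),\qquad\text{so}\qquad\Ent[f]=\min_{c>0}\E[\Psi(f,c)].
\end{equation}

Given $\mu$ and $f$, define
\[
f_U:=\E_\mu[f\mid X_{V\setminus U}],\qquad H(U):=\E_\mu[f\log f]-\E_\mu[f_U\log f_U].
\]
Then $H(\emptyset)=0$, $H(\{v\})=\E_\mu[\Ent_v[f]]$, and $H(V)=\Ent_\mu[f]$. For $W\subseteq U$, the tower property gives
\begin{equation}\label{eq:chain}
H(U)-H(W)=\E\big[\Ent_\pi[f_W]\big]\ge0,
\end{equation}
where $\pi$ is the pinning with free set $U$ whose pinned spins are drawn from $\mu$.

\subsection{From tensorization to mixing}

Call a process a \emph{Glauber dynamics with extra updates} if its round $t\ge1$ updates a fresh uniform vertex $I_t$ and then a finite list of vertices determined by $I_1,\dots,I_t$. A fixed list of updates may precede round $1$. The standard and balanced dynamics both have this form, since the counters do not depend on the spins. The next lemma is routine; for a similar warm start see \cite{Wang}.

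\begin{lemma}\label{lem:mix}
Let $\mu$ satisfy $\mathrm{AT}(C)$. Let $\nu_T$ be the law after $T$ rounds of such a process, started from a law $\nu$ on the support of $\mu$. Then $\KL{\nu_T}{\mu}\le e^{-T/(Cn)}\KL{\nu}{\mu}$.

Suppose also, for some $b>0$ and $M\ge1$, that $\PP_\mu[X_v=1\mid X_{V-v}]\le b$ for all $v$ and that $\mu(\sigma)\ge e^{-Mn}b^{|\sigma|}$ on the support of $\mu$. Then $\dTV(\nu_T,\mu)\le\epsilon$ whenever
\[
T\ge\lceil n\log(2n/\epsilon)\rceil+Cn\log(2Mn/\epsilon^2).
\]
\end{lemma}

\begin{proof}
Condition on $I_1,\dots,I_{t-1}$, and let $f$ be the density of the current law with respect to $\mu$. Updating $v$ replaces $f$ by $f_{\{v\}}$, which lowers the relative entropy by $H(\{v\})\ge0$. By $\mathrm{AT}(C)$, the update at $I_t$ removes on average at least a fraction $1/(Cn)$ of it, and extra updates cannot raise it. Iterate, and remove the conditioning by convexity.

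Let $T_0=\lceil n\log(2n/\epsilon)\rceil$. With probability at least $1-\epsilon/2$, the sequence $I_1,\dots,I_{T_0}$ covers $V$. Condition on such a sequence. For the state after round $T_0$ to be $\sigma$, each $v\in\sigma$ must receive spin $1$ at its last update, and this has probability at most $b^{|\sigma|}\le e^{Mn}\mu(\sigma)$. So the relative entropy is at most $Mn$ after round $T_0$, and at most $\epsilon^2/2$ after round $T$. Pinsker's inequality bounds the conditional distance by $\epsilon/2$.
\end{proof}

\section{Degree-weighted entropic independence}\label{sec:EI}

This section proves the following theorem. We will apply it to pinnings, with $\kappa_v=\kappa_v(U)$.

\begin{theorem}\label{thm:EI}
Let $\pi$ be a law on $\{0,1\}^U$ with marginals $p_v=\E_\pi[X_v]$. Let $L\ge1$ and $\kappa\in[0,1]^U$. Suppose that every $v\in U$ satisfies
\begin{align}
\PP_\pi[X_v=1\mid X_{U-v}]&\le\min\{(1+L\kappa_v)p_v,\ 1-1/L\}\quad\text{almost surely},\tag{M}\\
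\sum_{u\ne v}|\Cov_{z*\pi}(X_u,X_v)|&\le\frac{L\kappa_v}{\delta}\Var_{z*\pi}(X_v)\quad\text{for all }z\in(0,1+\delta/2]^U.\tag{I}
\end{align}
Then, with $A=192L^5/\delta$, every $f>0$ satisfies
\begin{equation}\label{eq:EI}
\sum_{v\in U}\frac{\Ent_\pi\big[\E_\pi[f\mid X_v]\big]}{1+A\kappa_v}\le\Ent_\pi[f].
\end{equation}
\end{theorem}

We first bound products of one-site functions. Expectations and variances without a subscript are under $\pi$.

\begin{lemma}\label{lem:product}
Assume \textup{(M)} and \textup{(I)}. If each $g_v$ is a positive function of $X_v$ with mean one, then
\[
\log\E\Big[\prod_vg_v\Big]\le\frac A2\sum_v\kappa_v\Var(\sqrt{g_v}).
\]
\end{lemma}

\begin{proof}
Write $g_v=1+a_v(X_v-p_v)$, taking $a_v=0$ if $p_v=0$. By (M) we have $1-p_v\ge1/L$, so positivity of $g_v(1)$ gives $a_v>-L$. Since $g_v(0)+g_v(1)\le2+|a_v|$,
\begin{equation}\label{eq:hell}
\Var(\sqrt{g_v})=\frac{p_v(1-p_v)a_v^2}{\big(\sqrt{g_v(0)}+\sqrt{g_v(1)}\big)^2}\ge\frac{p_va_v^2}{2L(2+|a_v|)}.
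\end{equation}

\emph{Large factors.} If $a_v>\delta/4$, then $(2+a_v)/a_v\le9/\delta$, so (M) and \eqref{eq:hell} give
\[
\E[g_v\mid X_{U-v}]\le1+L\kappa_vp_va_v\le\exp\Big(\frac{18L^2}{\delta}\kappa_v\Var(\sqrt{g_v})\Big).
\]
The other factors depend only on $X_{U-v}$. Hence replacing $g_v$ by $1$ lowers the left side of the claimed inequality by no more than it lowers the right side. We may therefore assume that $a_v\le\delta/4$ for every $v$. Then $|a_v|\le L$, and \eqref{eq:hell} gives $p_va_v^2\le6L^2\Var(\sqrt{g_v})$.

\emph{Remaining factors.} For $t\in[0,1]$ let $g_{v,t}=1+ta_v(X_v-p_v)$ and $F(t)=\log\E[\prod_vg_{v,t}]$. Then $F(0)=F'(0)=0$, and
\[
g_{v,t}(0)\ge\frac12,\qquad g_{v,t}(1)\ge1-t,\qquad z_v:=\frac{g_{v,t}(1)}{g_{v,t}(0)}=1+\frac{ta_v}{g_{v,t}(0)}\in\Big(0,1+\frac\delta2\Big].
\]
Reweighting $\pi$ by $\prod_vg_{v,t}$ gives $z*\pi$, which we indicate by a subscript $t$. The variable $Y_v=\partial_t\log g_{v,t}$ satisfies $\partial_tY_v=-Y_v^2$. It is an affine function of $X_v$ with slope
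\[
c_v=a_v\Big(\frac{1-p_v}{g_{v,t}(1)}+\frac{p_v}{g_{v,t}(0)}\Big)=\frac{a_v}{g_{v,t}(0)\,g_{v,t}(1)}.
\]
Using $|c_uc_v|\le(c_u^2+c_v^2)/2$ and (I), we get
\[
F''(t)=\Var_t\Big(\sum_vY_v\Big)-\sum_v\E_t[Y_v^2]\le\sum_v\sum_{u\ne v}c_uc_v\Cov_t(X_u,X_v)\le\frac L\delta\sum_v\kappa_vc_v^2\Var_t(X_v).
\]
By (M), the odds of $X_v$ given $X_{U-v}$ are at most $2L^2p_v$ under $\pi$, and the field multiplies them by $z_v$. Thus $\Var_t(X_v)\le\E_t[X_v]\le2L^2p_vz_v$. Also, for $t<1$,
\[
c_v^2z_v=\frac{a_v^2}{g_{v,t}(0)^3\,g_{v,t}(1)}\le\frac{8a_v^2}{1-t}.
\]
Taylor's formula now gives
\[
F(1)=\int_0^1(1-t)F''(t)\,dt\le\frac{16L^3}{\delta}\sum_v\kappa_vp_va_v^2\le\frac{96L^5}{\delta}\sum_v\kappa_v\Var(\sqrt{g_v}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:EI}]
Normalize so that $\E[f]=1$, and set
\[
r_v=\E[f\mid X_v],\qquad s_v=\frac1{1+A\kappa_v},\qquad\psi_v=1-s_v+s_v\sqrt{r_v},\qquad D_v=\E[(\sqrt{r_v}-1)^2]\le2 .
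\]
Expanding the square gives $m_v:=\E[\psi_v^2]=1-s_v(1-s_v)D_v\ge1/2$. So $g_v=\psi_v^2/m_v$ has mean one and $\Var(\sqrt{g_v})\le2s_v^2D_v$. By Lemma~\ref{lem:product} and $\log m_v\le m_v-1$,
\[
\log\E\Big[\prod_v\psi_v^2\Big]\le\sum_v\big(-s_v(1-s_v)+A\kappa_vs_v^2\big)D_v=0 .
\]
The weighted AM--GM inequality gives $\psi_v^2\ge r_v^{s_v}$. Hence \eqref{eq:gibbs} yields
\[
\Ent[f]\ge\sum_v\E[f\log\psi_v^2]\ge\sum_vs_v\E[f\log r_v]=\sum_vs_v\Ent[r_v].\qedhere
\]
\end{proof}

\section{From entropic independence to tensorization}\label{sec:tensor}

We now average \eqref{eq:EI} over a random free set.

\begin{theorem}\label{thm:tensor}
Let $\mu$ be a law on $\{0,1\}^V$, and let $A\ge0$ and $B\ge1$. Suppose that for every $U\subseteq V$ and every pinning $\pi$ with free set $U$:
\begin{enumerate}
\item[\textup{(i)}] inequality \eqref{eq:EI} holds for all $f>0$, with $\kappa_v=\kappa_v(U)$;
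\item[\textup{(ii)}] for every edge $uv$ inside $U$, the law of $(X_u,X_v)$ under $\pi$ satisfies $\mathrm{AT}(B)$.
\end{enumerate}
Then $\mu$ satisfies $\mathrm{AT}(e^{2AB})$.
\end{theorem}

\begin{proof}
Fix $f>0$, and put $\partial_v(U)=H(U+v)-H(U-v)\ge0$ for all $v\in V$. Neither $\partial_v(U)$ nor $\kappa_v(U)$ depends on whether $v\in U$. For $v\in U$ we have $\E_\pi[f\mid X_v]=f_{U-v}$. Averaging (i) over the pinned spins and using \eqref{eq:chain} therefore gives
\begin{equation}\label{eq:vertex}
\sum_{v\in U}\frac{\partial_v(U)}{1+A\kappa_v(U)}\le H(U).
\end{equation}
Next let $uv\in E$ and $W\subseteq V\setminus\{u,v\}$. Under a pinning with free set $W+u+v$, the function $f_W$ depends only on $(X_u,X_v)$. Its conditional means given $X_v$ and given $X_u$ are $f_{W+u}$ and $f_{W+v}$. Applying (ii) to $f_W$ and averaging gives $H(W+u+v)-H(W)\le B(\partial_u(W)+\partial_v(W))$. Since $H$ is nondecreasing,
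\begin{equation}\label{eq:edge}
\Gamma_{uv}(W):=\partial_v(W+u)+\partial_u(W+v)\le2B\big(\partial_u(W)+\partial_v(W)\big).
\end{equation}

Now let $U$ contain each vertex independently with probability $\theta$, and let $h(\theta)=\E[H(U)]$. This is a polynomial in $\theta$, and differentiating one vertex at a time gives $h'(\theta)=\sum_v\E[\partial_v(U)]$. In particular,
\[
h(0)=0,\qquad h'(0)=\sum_v\E_\mu[\Ent_v[f]],\qquad h(1)=\Ent_\mu[f].
\]
For an edge $uv$, condition on $W=U\setminus\{u,v\}$. By \eqref{eq:edge},
\begin{align*}
\E\big[\mathbf 1_{u\in U}\,\partial_v(U)+\mathbf 1_{v\in U}\,\partial_u(U)\mid W\big]&=\theta\,\Gamma_{uv}(W),\\
\E\big[\partial_v(U)+\partial_u(U)\mid W\big]&=\theta\,\Gamma_{uv}(W)+(1-\theta)\big(\partial_u(W)+\partial_v(W)\big)\ge\frac{\Gamma_{uv}(W)}{2B}.
\end{align*}
So the first quantity is at most $2B\theta$ times the second. Take expectations, sum over edges, and divide by $\Delta$ to get
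\begin{equation}\label{eq:degree}
\sum_v\E[\kappa_v(U)\,\partial_v(U)]\le2B\theta\,h'(\theta).
\end{equation}
For $\theta\in(0,1]$, Cauchy--Schwarz, the expectation of \eqref{eq:vertex}, and \eqref{eq:degree} give
\[
h'(\theta)^2\le\Big(\sum_v\E\Big[\frac{\partial_v(U)}{1+A\kappa_v(U)}\Big]\Big)\Big(\sum_v\E\big[(1+A\kappa_v(U))\,\partial_v(U)\big]\Big)\le\frac{h(\theta)}{\theta}\,(1+2AB\theta)\,h'(\theta).
\]
Thus $\theta h'\le(1+2AB\theta)h$, which means that $e^{-2AB\theta}h(\theta)/\theta$ is nonincreasing. Comparing $\theta=1$ with $\theta\to0$ gives $h(1)\le e^{2AB}h'(0)$.
\end{proof}

\section{Sampling in the hardcore model}\label{sec:hardcore}

It remains to check (M), (I), and the edge condition. Since $(1+1/j)^{j+1}\le4$ for $j\ge1$, we have $\lambda_\Delta\le4/(\Delta-2)\le12/\Delta\le4$.

\subsection{Influences}

This is the only place where the exact value of $\lambda_\Delta$ matters. We allow a separate fugacity $x_u$ at each vertex, so an independent set $\sigma$ has weight $\prod_{u\in\sigma}x_u$.

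\begin{lemma}\label{lem:influence}
Consider a hardcore model on a graph of maximum degree at most $\Delta$, with all fugacities in $(0,(1-\delta/2)\lambda_\Delta]$. A vertex $v$ of degree $k$ has total influence $J\le1+240k/(\delta\Delta)$.
\end{lemma}

\begin{proof}
Let $p$ and $R$ be the marginal and the odds of $v$, and let $u_1,\dots,u_k$ be its neighbors. Let $p_i,R_i,J_i$ be the marginal, odds, and total influence of $u_i$ after $v,u_1,\dots,u_{i-1}$ are deleted. In that graph $u_i$ has degree at most $d:=\Delta-1$. All marginals are at most $\lambda_\Delta$.

The ratio $R/x_v$ is the probability that all the $u_i$ are unoccupied when $v$ is deleted. This gives the first identity below. Differentiating its logarithm as in \eqref{eq:J} gives the inequality.
\begin{equation}\label{eq:rec}
R=x_v\prod_i(1-p_i)=x_v\prod_i\frac1{1+R_i},\qquad J\le1+\sum_ip_iJ_i .
\end{equation}

Put $m=\frac1d\sum_ip_i$, and suppose first that $k\le d$. Padding with zeros and using AM--GM gives $R\le x_v(1-m)^d$. We also have
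\[
(d^2m-1)(1-m)^d\le\frac{(d-1)^{d+1}}{d^d}=\frac1{\lambda_\Delta}.
\]
This is trivial if $d^2m\le1$. Otherwise it is AM--GM for $d^2m-1$ and $d$ copies of $d(1-m)$, whose mean is $d-1$. Hence $(d^2m-1)R\le1-\delta/2$. By Cauchy--Schwarz and $R\le4$,
\[
p\Big(\sum_i\sqrt{p_i}\Big)^2\le\frac{d^2mR}{1+R}\le1-\frac{\delta/2}{1+R}\le1-\frac\delta{10}\le\Big(1-\frac\delta{20}\Big)^2 .
\]
Let $Q=20\sqrt{\lambda_\Delta}/\delta$. We claim that $\sqrt p\,J\le Q$ whenever $k\le d$. By induction on the number of vertices we may assume $\sqrt{p_i}\,J_i\le Q$ for each $i$, and then \eqref{eq:rec} gives
\[
\sqrt p\,J\le\sqrt p+Q\sqrt p\sum_i\sqrt{p_i}\le\sqrt{\lambda_\Delta}+(1-\delta/20)Q=Q .
\]
For any $k\le\Delta$, apply the claim to the $u_i$ in \eqref{eq:rec}. This gives $J-1\le k\sqrt{\lambda_\Delta}\,Q=20k\lambda_\Delta/\delta\le240k/(\delta\Delta)$.
\end{proof}

\subsection{Tensorization on an edge}

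\begin{lemma}\label{lem:edge}
Let $(X_u,X_v)$ take only the values $00,10,01$, with probabilities $w_0,w_u,w_v$. If $w_u,w_v\le4w_0$, then its law satisfies $\mathrm{AT}(41)$.
\end{lemma}

\begin{proof}
Let $g>0$ take the values $g_0,g_u,g_v$ at these points. For $j\in\{u,v\}$ put
\[
c_j=\frac{w_0g_0+w_jg_j}{w_0+w_j},\qquad e_j=\E[\Ent_j[g]]=w_0\Psi(g_0,c_j)+w_j\Psi(g_j,c_j).
\]
By symmetry assume $c_v\le c_u$. Two applications of \eqref{eq:center} give
\[
\Ent[g]\le\E[\Psi(g,c_u)]\le e_u+w_0\Psi(g_0,c_u)+w_v\Psi(g_v,c_u)=e_u+e_v+(w_0+w_v)\Psi(c_v,c_u).
\]
By \eqref{eq:psi}, the assumption $c_v\le c_u$, and the triangle inequality through $\sqrt{g_0}$,
\[
\Psi(c_v,c_u)\le4(\sqrt{c_u}-\sqrt{c_v})^2\le8\big(\Psi(g_0,c_u)+\Psi(g_0,c_v)\big)\le8(e_u+e_v)/w_0 .
\]
The lemma follows because $w_0+w_v\le5w_0$.
\end{proof}

\subsection{Standard and balanced Glauber dynamics}

\begin{proof}[Proof of Theorem~\ref{thm:AT} for the hardcore model]
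Take $L=e^{12}$. Let $\pi$ be a pinning with free set $U$, and write $\kappa_v=\kappa_v(U)$. A vertex with an occupied pinned neighbor is always unoccupied, so it satisfies (M) and (I) trivially. The other vertices of $U$ follow the hardcore model on the graph they induce, in which $v$ has degree at most $\Delta\kappa_v$.

Every conditional occupation probability is at most $\lambda/(1+\lambda)\le4/5$. Revealing the neighbors of such a vertex $v$ one at a time therefore gives
\[
p_v\ge\frac{\lambda}{1+\lambda}(1+\lambda)^{-\Delta\kappa_v}\ge\frac{\lambda}{1+\lambda}\,e^{-12\kappa_v}.
\]
Since $e^{12\kappa}\le1+L\kappa$ on $[0,1]$ by convexity, (M) holds. A field $z\le1+\delta/2$ keeps all fugacities at most $(1-\delta/2)\lambda_\Delta$, so Lemma~\ref{lem:influence} and \eqref{eq:J} give (I). Theorem~\ref{thm:EI} now supplies hypothesis (i) of Theorem~\ref{thm:tensor} with $A=O(1/\delta)$. Conditional odds are at most $\lambda\le4$, so Lemma~\ref{lem:edge} supplies hypothesis (ii) with $B=41$.
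\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hardcore}]
We count forced updates as in \cite{EI2}. The sum of the counters starts at zero and stays nonnegative. A random update raises it by at most $\Delta$, and a forced update lowers it by at least $(K-1)\Delta$. So there are at most $T/(K-1)$ forced updates in $T$ rounds.

The partition function is at most $(1+\lambda)^n\le e^{2n}$. Hence Theorem~\ref{thm:AT} and Lemma~\ref{lem:mix}, with $b=\lambda$ and $M=2$, give the other claims after enlarging $C$ by an absolute factor.
\end{proof}

\section{Sampling in the Ising model}\label{sec:ising}

The same three conditions hold for the Ising model, again with $L=e^{12}$.

\begin{proof}[Proof of Theorem~\ref{thm:AT} for the Ising model]
Exchanging the two spins if necessary, assume $\lambda\le1$. By $\delta$-uniqueness,
\[
|\log\beta|\le\frac2{\Delta-2}\le\frac6\Delta,\qquad\frac{|\beta-1|}{\beta+1}\le\frac{1-\delta}{\Delta-1}.
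\]
Let $\pi$ be a pinning with free set $U$, and write $\kappa_v=\kappa_v(U)$.

\emph{Marginals.} The odds of $v$ given all other spins lie in $[e^{-6}\lambda,e^6\lambda]$. As the spins in $U$ vary, these odds change by a factor of at most $e^{12\kappa_v}\le1+L\kappa_v$. So does the conditional probability of either value of $X_v$. This gives (M).

\emph{Influences.} For any $z$, the law $z*\pi$ is an Ising model on $G[U]$ with positive vertex fields $x_u$. In any such model, let $v$ have neighbors $u_1,\dots,u_k$. Switch the spin of $v$ seen by these neighbors from $0$ to $1$, one neighbor at a time. The ratios of successive partition functions telescope, so the odds of $v$ are
\[
R=x_v\prod_{i=1}^k\frac{\beta R_i+1}{R_i+\beta}.
\]
Here $R_i$ denotes the odds of $u_i$ after we delete $v$, multiply the fields at $u_1,\dots,u_{i-1}$ by $\beta$, and divide those at $u_{i+1},\dots,u_k$ by $\beta$. Let $J_i$ be the total influence of $u_i$ in that model, where its degree is at most $\Delta-1$. We have
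\[
\left|\frac{d}{d\log R_i}\log\frac{\beta R_i+1}{R_i+\beta}\right|=\frac{|\beta^2-1|}{\beta^2+1+\beta(R_i+1/R_i)}\le\frac{|\beta-1|}{\beta+1},
\qquad\text{so}\qquad J\le1+\frac{1-\delta}{\Delta-1}\sum_iJ_i .
\]
Induction on the number of vertices gives $J\le1/\delta$ when $k\le\Delta-1$. One more step gives $J-1\le2k/(\delta\Delta)$ for all $k\le\Delta$, which implies (I).

\emph{Edges.} We use the perturbation argument of Holley and Stroock \cite{HS}. By the bound on marginals above, the law $\rho$ of $(X_u,X_v)$ is pointwise within a factor $L$ of the product $\rho'$ of its marginals. By \eqref{eq:center}, $\Ent[g]$ is the minimum of $\E[\Psi(g,c)]$ over constants $c$. Likewise, $\E[\Ent_u[g]]$ is its minimum over functions $c$ of $X_v$, and symmetrically for $v$. Since $\Psi\ge0$, each of these three quantities changes by a factor of at most $L$ between $\rho$ and $\rho'$. As $\rho'$ satisfies $\mathrm{AT}(1)$, the law $\rho$ satisfies $\mathrm{AT}(L^2)$.

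Theorems~\ref{thm:EI} and~\ref{thm:tensor} now apply with $A=O(1/\delta)$ and $B=L^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ising}]
Again assume $\lambda\le1$, and let $b=e^6\lambda$. Given any of the other spins, $X_v=1$ has probability between $e^{-6}\lambda/(1+e^6)\ge e^{-19}b$ and $b$, while $X_v=0$ has probability at least $e^{-7}$. So $\mu(\sigma)\ge e^{-19n}b^{|\sigma|}$, and Theorem~\ref{thm:AT} lets us apply Lemma~\ref{lem:mix} with $M=19$. The count of forced updates does not depend on the model.
\end{proof}

\end{document}
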